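\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Bs}{B_{\mathrm{s}}}
\newcommand{\Bc}{B_{\mathrm{c}}}

\begin{document}

\title{\Large\bf Exact Conditions for Robust Safety under a Budget: Memoryless Control of Input-Sensitive Cyber-Physical Systems Loses at Most a Sharp Factor of Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
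\maketitle

\begin{abstract}
A cyber resilient architecture expels an intruder within a bounded time, and the controller must then repair the physical state before the next intrusion. Niu et al.\ gave sufficient conditions for a memoryless policy to keep the damage of every attack cycle within a budget. In this paper, we give necessary and sufficient conditions for sample-and-hold control of Lipschitz plants on a compact operating region. We then compare memoryless policies with policies that know the entire past. Suppose that the plant is input sensitive, meaning that the next sampled state is nowhere locally constant in the input, and that safety must survive some positive level of perturbation. If any policy meets a budget $B$, then a memoryless lookup table meets the budget $2B$ under the same attack timing. If attack and recovery have separate budgets, neither has to be increased. The table stores a countdown in the plant state, and it is safe even though the adversary can forge this countdown. We give a finite algorithm that solves the conditions for separate budgets on a grid. A case study on a planar integrator proves that the factor two cannot be lowered.
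\end{abstract}

\section{Introduction}\label{sec:intro}

An intruder who takes over the controller of a cyber-physical system (CPS) can steer the plant out of its recommended operating range. Cyber resilient architectures (CRAs) limit how long this lasts. They restore the controller from a backup \cite{bft} or restart it from a clean image \cite{yolo,abdi}. The damage to the plant then depends on what the adversary achieves in that time and on how the restored controller responds.

Niu, Al Maruf, Clark, Mertoguno, and Poovendran \cite{niu} put these architectures in one framework. They ask for a memoryless state feedback that keeps the damage of each attack cycle below a budget. Their main result \cite[Theorem 1]{niu} assumes that the function $h$ describing the recommended range falls at a bounded rate during an attack and rises at a guaranteed rate afterwards. It bounds the damage by the sum of an attack term and a recovery term.

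That theorem is only sufficient. It requires $h$ to increase throughout the recovery, so it excludes detours and temporary losses of margin. It also does not say how far the certified budget is from the best possible one.

The restriction to memoryless policies is a further source of loss. It is attractive for a CRA, since such a policy needs no trusted internal state and no notice that an attack has ended. However, recovery has both a deadline and a cost. At a given state, the right choice between a fast, damaging maneuver and a slow, harmless one depends on the time that is left. A memoryless policy is not told this time. On finite graphs, this can multiply the budget by an arbitrarily large factor (Remark~\ref{rem:graph}).

In this paper, we show that for a broad class of physical plants the factor is at most two. We consider Lipschitz plants with held inputs that must stay in a compact region and suffer no damage before the first attack. A policy is \emph{robustly} safe if it tolerates some positive level of perturbation. A plant is \emph{input sensitive} if its next sampled state is nowhere locally constant in the input. Our results are the following.
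\begin{itemize}
\item We give necessary and sufficient conditions for a safe memoryless policy to exist. The budget of \cite{niu} comes from one particular solution of these conditions. For robust safety of input-sensitive plants, the conditions may use a different feedback for each value of the remaining time, although the resulting policy has no clock (Theorem~\ref{thm:exact}).
\item For robust safety of input-sensitive plants, we prove that a memoryless lookup table needs at most twice the budget of a policy that knows the whole past. If the attack and the recovery are bounded separately, as in the proof in \cite{niu}, then memory gives no advantage (Theorem~\ref{thm:two}).
\item We give a terminating algorithm for separate budgets, which works from reachability tables on a grid. It succeeds on all sufficiently fine grids whenever some policy meets those budgets robustly (Proposition~\ref{prop:alg}).
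\item We prove that the factor two is optimal, already for the planar integrator with a quadratic $h$ (Proposition~\ref{prop:sharp}). In this example, the conditions of \cite{niu} certify no finite budget.
\end{itemize}

We review earlier work in Section~\ref{sec:related} and state the problem in Section~\ref{sec:model}. Section~\ref{sec:framework} models the architectures and the perturbations. The main results are proved in Section~\ref{sec:analysis}, the case study is in Section~\ref{sec:case}, and Section~\ref{sec:conclusion} closes with limitations.

\section{Related Work}\label{sec:related}

The closest work is \cite{niu}, from which we take the plant model, the cost, and the budget per attack cycle. Al Maruf et al.\ \cite{timing} extend its analysis to more architectures and to constraints of higher relative degree. Badr and Al Maruf \cite{badr} treat interconnected systems and refine the rate bounds by dividing the safe set into layers. Both extensions give sufficient conditions for strict safety, which is the case of a zero budget.

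Converse theorems for barrier certificates are known for robustly safe systems \cite{ratschan} and for stochastic verification over a finite horizon \cite{xue}. Liu \cite{liu} shows that finite abstractions are complete for robust control synthesis when the controller may use its history. Reissig and Rungger \cite{reissig} approximate worst-case optimal costs by such abstractions. Certificates indexed by a clock are standard in dwell-time analysis \cite{briat}. Parts (i) and (ii) of our Theorem~\ref{thm:exact} are dynamic programming arguments in this tradition. Lemma~\ref{lem:grid} absorbs the grid error in the robustness margin, as in \cite{liu}. Our main additions are the removal of the clock in part (iii) and the sharp bound on what this costs.

Trade-offs between memory and cost have been studied for games on graphs \cite{weinert,fijalkow}. In continuous space, Di Luna et al.\ \cite{meeting,turing} show that memoryless robots can store data in their own positions. We borrow this idea. Our way of writing the data is the random binning argument of information theory \cite{gelfand}, and for linear plants it reduces to quantization index modulation \cite{chen}. In our setting the adversary drives the same actuators and can overwrite what is stored. The policy must therefore recover from arbitrary memory contents, as in self-stabilization \cite{dijkstra}. To our knowledge, the resulting loss in the safety budget has not been determined before.

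\section{System Model and Problem Formulation}\label{sec:model}

We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the Euclidean norm, and $[x]_i$ for entry $i$ of $x$. Balls are closed and refer to the maximum norm. For an integer $j\ge0$, let $j^-=\max\{j-1,0\}$. For $s>0$, the cubes $\prod_i[k_is,(k_i+1)s)$ with $k\in\mathbb{Z}^n$ are called \emph{$s$-cells}.

The plant is
\begin{equation}\label{eq:plant}
\dot x_t=f(x_t)+g(x_t)u_t,\qquad u_t\in\U,
\end{equation}
where $f$ and $g$ are Lipschitz on $\R^n$, and $\U\subset\R^m$ is a compact box with nonempty interior. The state starts in a nonempty set $\X_0\subseteq\X$ and must remain in the compact operating region $\X$. The recommended range is $\mathcal{C}=\{x\in\X:h(x)\ge0\}$, with $h$ continuous. Damage accrues at the rate $L(h(x))$, where $L(z)=0$ for $z\ge0$ and $L(z)=L_1(-z)$ for $z<0$. The function $L_1:\R_{>0}\to\R_{\ge0}$ is non-decreasing and need not be continuous.

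The input is held constant over epochs of length $\delta$. Let $F(x,u)$ be the state one epoch after $x$ under the input $u$. The cost of this epoch is
\[
\ell(x,u)=\int_0^\delta L(h(x_t))\dd t
\]
if $x_t\in\X$ for all $t\in[0,\delta]$, and $\ell(x,u)=\infty$ otherwise. By Gr\"onwall's inequality, there is $\Lambda\ge1$ such that
\begin{equation}\label{eq:lip}
|F(x,u)-F(y,v)|\le\Lambda(|x-y|+|u-v|)
\end{equation}
for all $u,v\in\U$ and all $x,y$ within distance $1$ of $\X$.

An \emph{attack} lasts from an intrusion until the controller is available again. All other epochs are \emph{normal}. An \emph{attack cycle} consists of an attack and the normal epochs up to the next attack. If there is no next attack, the cycle never ends. We denote the costs of the two parts of a cycle by $J_1$ and $J_2$.

A \emph{budget set} is a nonempty compact set $\B\subset\R_{\ge0}^2$ that is downward closed: if $(J_1,J_2)\in\B$, then $[0,J_1]\times[0,J_2]\subseteq\B$. The \emph{total budget} $B$ of \cite{niu} is the triangle $J_1+J_2\le B$. The \emph{separate budgets} $(B_1,B_2)$ are the rectangle $[0,B_1]\times[0,B_2]$.

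\begin{definition}[Safety with Respect to $\B$]\label{def:safe}
A trajectory is safe if it incurs no cost before the first attack and $(J_1,J_2)\in\B$ in each of its attack cycles.
\end{definition}

The first requirement agrees with \cite[Theorem 1]{niu}, where the plant operates in an invariant subset of $\mathcal{C}$ until it is attacked.

\begin{problem}\label{prob}
Determine the budgets for which some policy $u=\mu(x)$ makes every trajectory safe, and construct such a policy.
\end{problem}

\section{The Cyber Resilient Framework}\label{sec:framework}

This section describes an architecture by the input sequences that can reach the plant during an attack. We then add perturbations, define two classes of policies, and restate Problem~\ref{prob}.

\subsection{Timing Behaviors of the Architectures}

Fix integers $N,M\ge1$ and a nonempty set $\A\subseteq\bigcup_{k=1}^N\U^k$ of \emph{attack words}. An attack starts at an epoch boundary and applies a word of $\A$, one input per epoch. The first attack may start at any epoch. Two attacks are separated by at least $M$ normal epochs.

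For restoration from a backup, $\A$ may contain all words of length at most $N$. For a restart, it may contain arbitrary inputs followed by the zero inputs of the reboot. A union of such sets covers several recovery mechanisms at once.

In \cite[Theorem 1]{niu}, an attack applies arbitrary inputs for at most $N$ epochs, and a cycle lasts at least $N\delta+\tau$. This corresponds to $\A=\U^N$ and $M=\lceil\tau/\delta\rceil$. Indeed, a shorter attack together with the normal epochs that complete it to length $N$ is itself a word of $\U^N$. So a memoryless policy has the same trajectories and cycles in both descriptions. A policy with memory that is safe in the description of \cite{niu} is in particular safe against attacks of length exactly $N$. Our upper bounds on the total budget therefore apply to that description too.

\subsection{Runs and Policies}

Let $\rho\ge0$. We write $(x',\kappa)\in S_\rho(x,u)$ if there are $\tilde x\in\R^n$ and $\tilde u\in\U$ with
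\begin{gather*}
|\tilde x-x|\le\rho,\qquad|\tilde u-u|\le\rho,\\
|x'-F(\tilde x,\tilde u)|\le\rho,\qquad\kappa=\ell(\tilde x,\tilde u).
\end{gather*}
We call this a \emph{$\rho$-step} from $x$ to $x'$ with input $u$ and cost $\kappa$. One may read $x,x'$ as measured states and $\tilde x,\tilde u$ as the true state and input. For $\rho=0$ we recover \eqref{eq:plant}. If $|y-x|$, $|v-u|$, and $|y'-x'|$ are at most $\rho'$, the triangle inequality gives
\begin{equation}\label{eq:shift}
(x',\kappa)\in S_\rho(x,u)\ \Longrightarrow\ (y',\kappa)\in S_{\rho+\rho'}(y,v).
\end{equation}

A \emph{$\rho$-attack} is a chain of $\rho$-steps whose inputs form a word of $\A$. Its cost is the sum of their costs. A \emph{$\rho$-run} is an infinite chain of $\rho$-steps from $\X_0$, divided into $\rho$-attacks and normal epochs with the timing above. A \emph{history} $H$ is a finite initial part of a run that does not stop inside an attack. Let $j(H)$ be the number of normal epochs that must pass before an attack may start. It is $0$ before the first attack, equals $M$ at the end of an attack, and changes from $j$ to $j^-$ in a normal epoch.

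A \emph{causal policy} chooses the input of each normal epoch as an arbitrary function of the history, including past attacks, perturbations, and costs. A \emph{static}, or memoryless, policy is a function $\mu:\R^n\to\U$ of the current state. A \emph{lookup table} is a static policy that is constant on the $\varepsilon$-cells for some $\varepsilon>0$. Only the finitely many cells that meet $\X$ matter.

\begin{definition}[Robust Safety]
A policy is $\rho$-safe if all its $\rho$-runs satisfy Definition~\ref{def:safe}. It is robustly safe if it is $\rho$-safe for some $\rho>0$.
\end{definition}

A robustly safe policy is also $0$-safe. Let $\Bs$ and $\Bc$ be the infima of the total budgets met by robustly safe static and causal policies, respectively, with $\inf\emptyset=\infty$.

\noindent\textbf{Restatement of Problem~\ref{prob}.} Characterize the budget sets that admit a $\rho$-safe or a robustly safe static policy, and compare $\Bs$ with $\Bc$.

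\section{Analysis of the Framework}\label{sec:analysis}

We first prove the exact conditions and recover the budget of \cite{niu} from them. We then compare static and causal policies. We end with an algorithm and its convergence.

Some of the results use the following assumption.

\begin{assumption}[Input Sensitivity]\label{as:sens}
For each $x\in\X$, the map $F(x,\cdot)$ is not constant on any nonempty open subset of $\U$.
\end{assumption}

The assumption involves neither controllability nor the relative degree of $h$. A linear plant, for which $F(x,u)=Px+Gu$, satisfies it exactly when $G\ne0$. By the identity theorem, an analytic plant satisfies it unless all inputs give the same next state at some $x\in\X$. It also holds for small $\delta$ if $g$ vanishes nowhere on $\X$, because $F(x,v)-F(x,u)=\delta g(x)(v-u)+O(\delta^2|v-u|)$ uniformly.

Our conditions concern functions $V_j:\R^n\to[0,\infty]$ and feedbacks $u_j:\R^n\to\U$ for $j=0,\dots,M$. The value $V_j(x)$ bounds the remaining recovery cost when the plant must be ready for a new attack after $j$ epochs. The conditions are
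\begin{subequations}\label{eq:cert}
\begin{align}
&V_0(x)=0\quad\text{for all }x\in\X_0,\label{eq:a}\\
&\kappa+V_{j^-}(x')\le V_j(x)\nonumber\\
&\qquad\text{for all $j$, $x$, and }(x',\kappa)\in S_\rho(x,u_j(x)),\label{eq:b}
\end{align}
and, for every $\rho$-attack that starts in $\{V_0<\infty\}$, ends at $y$, and has cost $\kappa$,
\begin{align}
&(\kappa,V_M(y))\in\B,\label{eq:c}\\
&(\kappa,V_j(y))\in\B\quad\text{for all $j$ with }V_j(y)<\infty.\label{eq:d}
\end{align}
\end{subequations}
A controller with a trusted countdown needs only \eqref{eq:a}--\eqref{eq:c}. Our static policy will read the countdown from the plant state. Condition \eqref{eq:d} accounts for an adversary who leaves a false value there.

\begin{theorem}\label{thm:exact}
Consider the plant of Section~\ref{sec:model}, an architecture $(\A,M)$, and a budget set $\B$.
\begin{enumerate}
\item[(i)] For each $\rho\ge0$, a $\rho$-safe static policy exists if and only if \eqref{eq:a}--\eqref{eq:d} have a solution with $u_0=\dots=u_M$. This common feedback is then $\rho$-safe.
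\item[(ii)] A robustly safe causal policy exists if and only if \eqref{eq:a}--\eqref{eq:c} have a solution for some $\rho>0$.
\item[(iii)] Under Assumption~\ref{as:sens}, a robustly safe static policy exists if and only if \eqref{eq:a}--\eqref{eq:d} have a solution for some $\rho>0$, with no relation required between $u_0,\dots,u_M$. The policy can be taken to be a lookup table.
\end{enumerate}
\end{theorem}

The proof uses two lemmas. The first colors the state space so that a small change of any input can give the next state any desired color.

\begin{lemma}\label{lem:color}
Let Assumption~\ref{as:sens} hold and let $\eta>0$. There are $s>0$ and a map $\chi:\R^n\to\{0,\dots,M\}$, constant on $s$-cells, with the following property. For all $x\in\X$, $u\in\U$, and $j\in\{0,\dots,M\}$, there is $v\in\U$ with $|v-u|\le\eta$ such that $\chi=j$ on the ball of radius $s/4$ about $F(x,v)$.
\end{lemma}

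\begin{proof}
Choose a finite set $\U'\subset\U$ such that every input is within $\eta/2$ of it. For $u'\in\U'$, let $\U(u')=\{v\in\U:|v-u'|\le\eta/2\}$. This is a box with nonempty interior. The function
\[
x\mapsto\max_{v\in\U(u')}|F(x,v)-F(x,u')|
\]
is continuous, and it is positive on $\X$ by Assumption~\ref{as:sens}. Since $\X$ is compact and $\U'$ is finite, these functions have a common lower bound $\gamma>0$ on $\X$.

For small $s$, choose a set $\X'\subseteq\X$ of $O(s^{-n})$ points such that every point of $\X$ is within $s/(4\Lambda)$ of it. Let $q=\lfloor\gamma/(3s)\rfloor$ and fix $(x',u')\in\X'\times\U'$. By the intermediate value theorem, there are $v_1,\dots,v_q\in\U(u')$ with
\[
|F(x',v_i)-F(x',u')|=3si.
\]
The points $F(x',v_i)$ are at least $3s$ apart. Consider the $q$ balls of radius $s/2$ about them. Each ball meets at most $2^n$ of the $s$-cells, and no cell meets two balls.

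Color the cells independently and uniformly with $M+1$ colors. A given ball lies entirely in color $j$ with probability at least $\theta=(M+1)^{-2^n}$, independently of the other $q-1$ balls. Hence the probability that some triple $(x',u',j)$ has no ball of color $j$ is at most
\[
O(s^{-n})\,(1-\theta)^{\lfloor\gamma/(3s)\rfloor}.
\]
This tends to zero with $s$. Fix $s$ and a coloring $\chi$ for which every triple has such a ball.

Given $(x,u,j)$, take $x'\in\X'$ within $s/(4\Lambda)$ of $x$ and $u'\in\U'$ within $\eta/2$ of $u$. Let $v$ be the input $v_i$ of a ball of color $j$ for $(x',u')$. Then $|v-u|\le\eta$, and $|F(x,v)-F(x',v)|\le s/4$ by \eqref{eq:lip}. So that ball contains the ball of radius $s/4$ about $F(x,v)$.
\end{proof}

The second lemma moves a solution of \eqref{eq:cert} to a grid and leaves room for such changes of the input. For a function that is constant on a cell $Q$, we also use $Q$ as its argument.

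\begin{lemma}\label{lem:grid}
Let $(V_j,u_j)$ solve \eqref{eq:a}--\eqref{eq:d} with $\rho>0$, and let $0<\varepsilon\le\rho/4$. Let $\bar V_j(x)$ be the infimum of $V_j$ over the $\varepsilon$-cell of $x$. Then the $\bar V_j$ satisfy \eqref{eq:a}, and they satisfy \eqref{eq:c} and \eqref{eq:d} for $\varepsilon$-attacks. Moreover, each $\varepsilon$-cell $Q$ with $\bar V_j(Q)<\infty$ meets $\X$ and has an input $\bar u_j(Q)\in\U$ such that
\begin{equation}\label{eq:gridstep}
\kappa+\bar V_{j^-}(x')\le\bar V_j(Q)
\end{equation}
whenever $x\in Q$, $v\in\U$, $|v-\bar u_j(Q)|\le\rho/4$, and $(x',\kappa)\in S_\varepsilon(x,v)$.
\end{lemma}

\begin{proof}
Condition \eqref{eq:a} follows from $0\le\bar V_0\le V_0$. Consider an $\varepsilon$-attack from $x$ to $y$ with cost $\kappa$ and $\bar V_0(x)<\infty$. Replace $x$ by a point of its cell where $V_0$ is finite, and replace $y$ by any point $y'$ of its cell. By \eqref{eq:shift}, the result is a $\rho$-attack with the same cost. Thus $(\kappa,V_M(y'))\in\B$, and $(\kappa,V_j(y'))\in\B$ whenever $V_j(y')$ is finite. Since $\B$ is downward closed, \eqref{eq:c} and \eqref{eq:d} follow for the $\bar V_j$.

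Now let $\bar V_j(Q)<\infty$. Choose $z_i\in Q$ with finite values $V_j(z_i)\to\bar V_j(Q)$. By \eqref{eq:b}, $\ell(z_i,u_j(z_i))$ is finite, so $z_i\in\X$. Pass to a subsequence along which $u_j(z_i)$ converges, and call the limit $\bar u_j(Q)$. For $x,v,x',\kappa$ as in the statement and large $i$, we have $|z_i-x|\le\rho/2$ and $|u_j(z_i)-v|\le\rho/2$. Hence $(x',\kappa)\in S_\rho(z_i,u_j(z_i))$ by \eqref{eq:shift}, and $\kappa+V_{j^-}(x')\le V_j(z_i)$. Letting $i\to\infty$ proves \eqref{eq:gridstep}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
There are three steps. We prove sufficiency in (i) and (ii), then necessity in all parts, and finally sufficiency in (iii).

\emph{Step 1.} Let \eqref{eq:a}--\eqref{eq:c} hold. At a history $H$ that ends at $x$, apply the input $u_{j(H)}(x)$. By induction along a run, $V_{j(H)}(x)<\infty$ at every history. This holds initially by \eqref{eq:a}. It is preserved in normal epochs by \eqref{eq:b}. It is preserved across attacks by \eqref{eq:c}, because attacks start only when $j(H)=0$.

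Now sum \eqref{eq:b} over consecutive normal epochs. The cost before the first attack is at most $V_0(x_0)=0$. After an attack that ends at $y$, we get $J_2\le V_M(y)$. So $(J_1,J_2)\in\B$ by \eqref{eq:c}, and the policy is $\rho$-safe. It is static if $u_0=\dots=u_M$.

\emph{Step 2.} Let $\pi$ be a $\rho$-safe causal policy. For a history $H$ of $\pi$, let $R(H)$ be the supremum of the future cost over all continuations with no further attack. It is finite because $\B$ is bounded. Define
\begin{equation}\label{eq:V}
V_j(x)=\inf\{R(H):H\text{ ends at }x,\ j(H)=j\}.
\end{equation}
Histories of length zero give \eqref{eq:a}.

If $V_0(x)<\infty$, some history with $j(H)=0$ ends at $x$. Append to it a $\rho$-attack with cost $\kappa$ and endpoint $y$, and call the result $H'$. Since $\pi$ is safe and $\B$ is closed, $(\kappa,R(H'))\in\B$. As $V_M(y)\le R(H')$, this gives \eqref{eq:c}.

Next, let $H$ end at $x$ with $j(H)=j$. Appending a normal epoch to $H$ shows that
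\begin{equation}\label{eq:bell}
\kappa+V_{j^-}(x')\le R(H)\quad\text{for all }(x',\kappa)\in S_\rho(x,\pi(H)).
\end{equation}

Suppose that $\pi$ is a static policy $\mu$. Then $R(H)$ depends only on the last state of $H$. Thus \eqref{eq:bell} is \eqref{eq:b} with $u_j=\mu$. All finite values among $V_0(y),\dots,V_M(y)$ are equal, so \eqref{eq:d} follows from \eqref{eq:c}. This proves necessity in (i) and (iii).

For a general $\pi$ and $\rho>0$, fix $j$ and $x$ with $V_j(x)<\infty$. Take a minimizing sequence $H_i$ in \eqref{eq:V} along which $\pi(H_i)$ converges, and call the limit $u_j(x)$. For large $i$, \eqref{eq:shift} gives $S_{\rho/2}(x,u_j(x))\subseteq S_\rho(x,\pi(H_i))$. Passing to the limit in \eqref{eq:bell} gives \eqref{eq:b} with margin $\rho/2$. Where $V_j(x)=\infty$, any input satisfies \eqref{eq:b}. This proves necessity in (ii).

\emph{Step 3.} Let Assumption~\ref{as:sens} and \eqref{eq:a}--\eqref{eq:d} hold with $\rho>0$. Take $s$ and $\chi$ from Lemma~\ref{lem:color} with $\eta=\rho/4$. Choose
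\begin{equation}\label{eq:eps}
0<\varepsilon\le\min\{\rho/4,\ 1/2,\ s/(16\Lambda)\}
\end{equation}
so that $s/\varepsilon$ is an integer. Take $\bar V_j$ and $\bar u_j$ from Lemma~\ref{lem:grid}. The policy reads the countdown as
\[
\nu(x)=\begin{cases}
0,&\text{if }\bar V_0(x)=0,\\
\chi(x),&\text{if }\bar V_0(x)>0\text{ and }\bar V_{\chi(x)}(x)<\infty,\\
M,&\text{otherwise.}
\end{cases}
\]
Let $\Phi(x)=\bar V_{\nu(x)}(x)$. Both $\nu$ and $\Phi$ are constant on $\varepsilon$-cells.

For each cell $Q$ with $\Phi(Q)<\infty$, fix $x_Q\in Q\cap\X$. Apply Lemma~\ref{lem:color} to the state $x_Q$, the input $\bar u_{\nu(Q)}(Q)$, and the color $\nu(Q)^-$. Let $\mu(Q)$ be the resulting input. On all other cells, let $\mu$ be a fixed input.

We claim that if $\Phi(x)<\infty$ and $(x',\kappa)\in S_\varepsilon(x,\mu(x))$, then
\begin{equation}\label{eq:claim}
\nu(x')\le\nu(x)^-\quad\text{and}\quad\kappa+\Phi(x')\le\Phi(x).
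\end{equation}
Let $Q$ be the cell of $x$ and let $j=\nu(x)$. The state $\tilde x$ of this step is within $2\varepsilon\le1$ of $x_Q$. By \eqref{eq:lip} and \eqref{eq:eps},
\[
|x'-F(x_Q,\mu(Q))|\le\varepsilon+3\Lambda\varepsilon\le s/4.
\]
Therefore $\chi(x')=j^-$. By \eqref{eq:gridstep}, $\kappa+\bar V_{j^-}(x')\le\Phi(x)<\infty$. So the third case in the definition of $\nu$ does not occur at $x'$. In the first case, $\nu(x')=0$ and $\Phi(x')=0$. In the second, $\nu(x')=j^-$ and $\Phi(x')=\bar V_{j^-}(x')$. Both give \eqref{eq:claim}.

Finally, let $W_j(x)=\Phi(x)$ if $\nu(x)\le j$, and let $W_j(x)=\infty$ otherwise. We check \eqref{eq:cert} for the $W_j$, with margin $\varepsilon$ and the common feedback $\mu$. On $\X_0$ we have $\bar V_0=0$, which gives \eqref{eq:a}. Condition \eqref{eq:b} follows from \eqref{eq:claim}.

An $\varepsilon$-attack that starts in $\{W_0<\infty\}$ also starts in $\{\bar V_0<\infty\}$. Let it have cost $\kappa$ and endpoint $y$. By Lemma~\ref{lem:grid}, $\bar V_M(y)<\infty$. Hence $\bar V_{\nu(y)}(y)$ is finite in all three cases, whatever the color of $y$. Condition \eqref{eq:d} for the $\bar V_j$ now gives $(\kappa,\Phi(y))\in\B$. Since $W_M(y)$ and every finite $W_j(y)$ equal $\Phi(y)$, conditions \eqref{eq:c} and \eqref{eq:d} hold. By Step 1, the lookup table $\mu$ is $\varepsilon$-safe.
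\end{proof}

We next recover the budget of \cite[Theorem 1]{niu}. Let $c,d\ge0$ with $c+d>0$, let $\tau>0$, and set
\begin{gather*}
a=\frac{c+d}{N\delta},\qquad b=\frac{c+d}{\tau},\\
\mathcal{C}_1=\{x\in\X:h(x)\ge c\},\quad\mathcal{D}=\{x\in\X:h(x)\ge-d\}.
\end{gather*}
That theorem assumes $\dot h\ge-a$ on $\mathcal{D}$ for all inputs, $\dot h\ge b$ on $\mathcal{D}\setminus\mathcal{C}_1$ under $\mu$, and a barrier inequality that makes $\mathcal{C}_1$ invariant. Its proof integrates these inequalities, with $\mu$ evaluated continuously along the trajectory. The corollary assumes the resulting estimates for the held input.

\begin{corollary}\label{cor:niu}
Let $\A=\U^N$, $M=\lceil\tau/\delta\rceil$, and $\X_0\subseteq\mathcal{C}_1$. Suppose that each attack from $\mathcal{C}_1$ stays in $\X$ with $h(x_t)\ge c-at$. Suppose also that each epoch from $x\in\mathcal{D}$ with input $\mu(x)$ stays in $\X$ with $h(x_t)\ge\min\{c,h(x)+bt\}$. Then $\mu$ is $0$-safe with total budget
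\[
\frac{N\delta+\tau}{c+d}\int_0^dL_1(\zeta)\dd\zeta.
\]
\end{corollary}

\begin{proof}
Let $I(z)=b^{-1}\int_0^{\max\{-z,0\}}L_1(\zeta)\dd\zeta$. Set $V_j(x)=I(h(x))$ if $x\in\mathcal{D}$ and $h(x)\ge c-jb\delta$. Set $V_j(x)=\infty$ otherwise. Then \eqref{eq:a} holds. An epoch under $\mu$ leads from $\{V_j<\infty\}$ into $\{V_{j^-}<\infty\}$. Both $L$ and $I$ are non-increasing and vanish on $[0,\infty)$. Hence the epoch costs at most $I(h(x))-I(h(x)+b\delta)$, and its endpoint satisfies $I(h(x'))\le I(h(x)+b\delta)$. This gives \eqref{eq:b}.

An attack from $\{V_0<\infty\}=\mathcal{C}_1$ costs at most $a^{-1}\int_0^dL_1$. It ends in $\mathcal{D}$, where $V_M$ is finite because $c-Mb\delta\le-d$. Every finite $V_j$ is at most $b^{-1}\int_0^dL_1$. So \eqref{eq:c} and \eqref{eq:d} hold, and Theorem~\ref{thm:exact}(i) applies.
\end{proof}

This argument bounds the attack and the recovery separately. For such budgets, condition \eqref{eq:d} is no additional restriction. This leads to our comparison of static and causal policies.

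\begin{theorem}\label{thm:two}
Let Assumption~\ref{as:sens} hold. If some causal policy is robustly safe with separate budgets $(B_1,B_2)$, then so is some lookup table, for the same $\A$ and $M$. For total budgets,
\begin{equation}\label{eq:two}
\Bc\le\Bs\le\Bc+\min\{\Bc,N\delta\bar L\}\le2\Bc,
\end{equation}
where $\bar L=\max_{x\in\X}L(h(x))$. No constant smaller than $2$ can replace the factor in $\Bs\le2\Bc$ for all such systems.
\end{theorem}

\begin{proof}
Let $\pi$ be $\rho$-safe with separate budgets $(B_1,B_2)$, where $\rho>0$. The functions \eqref{eq:V} satisfy \eqref{eq:a}--\eqref{eq:c} with margin $\rho/2$. Each $R(H)$ counts only costs from a single stretch of normal epochs, so all finite values of the $V_j$ are at most $B_2$. Condition \eqref{eq:c} gives $\kappa\le B_1$. Thus \eqref{eq:d} holds, and Theorem~\ref{thm:exact}(iii) provides the table.

Now let $\pi$ be robustly safe with total budget $B$. Its trajectories stay in $\X$, so each attack costs at most $N\delta\bar L$. Hence $\pi$ meets the separate budgets $(\min\{B,N\delta\bar L\},B)$, and so does a lookup table. Adding the two budgets and taking the infimum over $B$ gives the middle inequality of \eqref{eq:two}. The other two are immediate. The last statement is Proposition~\ref{prop:sharp}.
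\end{proof}

In particular, strict safety ($B=0$) suffers no loss. For an architecture with a short outage $N\delta$, the additive loss in \eqref{eq:two} is small.

\begin{remark}[Linear plants]\label{rem:linear}
For $F(x,u)=Px+Gu$, the coloring can be explicit. Let $G_{ik}\ne0$, and let $\eta$ be at most half the $k$-th side of $\U$. Take
\[
s=\frac{\eta|G_{ik}|}{M+1},\qquad\chi(x)=\lfloor[x]_i/s\rfloor\bmod(M+1).
\]
Input $k$ can always move by $\eta$ in at least one direction. This sweeps $[F]_i$ across the middle of a stripe of every color. For a fixed plant and small $\rho$, the margin $\varepsilon$ in \eqref{eq:eps} can therefore be of order $\rho/M$.
\end{remark}

\begin{remark}[Finite graphs]\label{rem:graph}
Theorem~\ref{thm:two} has no analogue for finite graphs in which each edge takes one epoch. Take nodes $v_0,\dots,v_k$ and $M=2k$. The initial node $v_0$ has a free self-loop, and an attack anywhere else is fatal. From $v_i$ with $i\ge1$, the controller can take an edge of cost $1$ to $v_{i-1}$, or an unbranched free path of length $2i$ to $v_0$. For each such $i$, a free attack from $v_0$ ends at the start of an unbranched free path of length $2k-2i+1$ to $v_i$.

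After that attack, the controller reaches $v_i$ with $2i-1$ epochs left, so it must take the costly edge. A causal policy then follows the free path from $v_{i-1}$ and pays $1$ in total. A static policy must take the costly edge at every $v_i$, and it pays $k$ from $v_k$.
\end{remark}

We now turn to solving \eqref{eq:cert} for separate budgets. Fix $\varepsilon>0$ and a finite set $\U_\varepsilon\subset\U$ such that every input is within $\varepsilon$ of it. For each $\varepsilon$-cell $Q$ that meets $\X$ and each $u\in\U_\varepsilon$, let $\bar\ell(Q,u,Q')$ be the supremum of the costs of the $\varepsilon$-steps from $Q$ to the cell $Q'$ with input $u$. Let $\bar\ell_{\A}(Q,Q')$ be the corresponding supremum over $\varepsilon$-attacks. An entry is listed only if such a step or attack exists, so both tables are finite. They describe reachability over at most $N$ epochs, and Algorithm~\ref{alg} takes them as input.

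\begin{algorithm}[t]
\caption{Solving \eqref{eq:cert} for separate budgets}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} tables $\bar\ell$, $\bar\ell_{\A}$ and budgets $B_1,B_2$
\State Set all $V_j=0$ on the cells that meet $\X$, and $V_j=\infty$ on all other cells
\Repeat
\State $V^{\rm old}\gets V$
\ForAll{$j$ and all cells $Q$ that meet $\X$}
\State $V_j(Q)\gets\min_{u}\max_{Q'}\big(\bar\ell(Q,u,Q')+V^{\rm old}_{j^-}(Q')\big)$
\State Let $u_j(Q)\in\U_\varepsilon$ attain the minimum
\State \textbf{if} $V_j(Q)>B_2$ \textbf{then} $V_j(Q)\gets\infty$
\State \textbf{if} $j=0$ and some listed $Q'$ has $\bar\ell_{\A}(Q,Q')>B_1$ or $V_M^{\rm old}(Q')=\infty$ in the attack table \textbf{then} $V_0(Q)\gets\infty$
\EndFor
\Until{$V=V^{\rm old}$}
\State \textbf{if} $V_0=0$ on $\X_0$ \textbf{then return} $(V_j,u_j)$ \textbf{else fail}
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:alg}
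Algorithm~\ref{alg} stops after finitely many rounds. Any output solves \eqref{eq:a}--\eqref{eq:d} with margin $\varepsilon$ and separate budgets $(B_1,B_2)$. If some causal policy is $\rho$-safe with these budgets, then the algorithm succeeds whenever $0<\varepsilon\le\rho/8$.
\end{proposition}

\begin{proof}
One round applies an order-preserving map $T$ to the values $V$. The first round does not decrease any value, so the iterates are non-decreasing. Each finite value is a sum of table entries and is at most $B_2$. There are only finitely many such sums, so the iteration stops.

At a fixed point, lines 6--8 give \eqref{eq:b} and bound all finite values by $B_2$. Line 9 then gives \eqref{eq:c} and \eqref{eq:d}. The final test is \eqref{eq:a}.

If a causal policy is $\rho$-safe, the proof of Theorem~\ref{thm:two} gives a solution of \eqref{eq:cert} with margin $\rho/2$ whose finite values are at most $B_2$. This part of that proof does not use Assumption~\ref{as:sens}. Apply Lemma~\ref{lem:grid} to this solution. The set $\U_\varepsilon$ contains an input within $\rho/8$ of each $\bar u_j(Q)$, so the lemma gives $T\bar V\le\bar V$. The initial values are at most $\bar V$, and hence so are all iterates. Since $\bar V_0=0$ on $\X_0$, the final test succeeds.
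\end{proof}

Suppose that Assumption~\ref{as:sens} holds and $B>\Bc$. Run Algorithm~\ref{alg} with $B_1=B_2=B$ and $\varepsilon=1,\frac12,\frac14,\dots$. It succeeds after finitely many refinements. Step 3 of the proof of Theorem~\ref{thm:exact} turns the output into a lookup table with total budget $2B$.

\section{Case Studies}\label{sec:case}

This section studies a point that moves in the plane near a small hazardous disc. The adversary can move it away from the origin much faster than the controller can bring it back.

Let $K\ge16$ be a multiple of $4$. Set $r=1/K$, $\sigma=K^{-3}$, $\one=(1,1)$, and $p=(1-2r)\one$. The system is
\begin{gather*}
\dot x=u,\qquad\U=[-1-\sigma,K]^2,\qquad\delta=1,\\
\X=[-2,K+\sigma]^2,\qquad\X_0=\{0\},\\
h(x)=\|x-p\|^2-r^2,\qquad L_1\equiv1,\\
N=1,\qquad\A=\U,\qquad M=K.
\end{gather*}
The cost is the time spent in the open disc $O$ of radius $r$ about $p$. Assumption~\ref{as:sens} holds because $F(x,u)=x+u$.

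\begin{proposition}\label{prop:sharp}
For this system, with $r'=r+2\sigma$,
\[
\Bs\ge2\sqrt2\,r-4r^2,\qquad
\Bc\le\frac{\sqrt2\,r'}{(1-4r)^2}+8rr'.
\]
Together with \eqref{eq:two}, this gives $\Bs/\Bc\to2$ as $K\to\infty$.
\end{proposition}

The first two scenarios prove the two bounds. The third examines the conditions of \cite{niu}.

\emph{\underline{Scenario I: The policy is static.}} Let $\mu$ be $0$-safe with total budget $B$. Let the adversary attack at time zero with the input $K\one$. Let $y_0=K\one,y_1,\dots,y_K$ be the states that follow under $\mu$. The same attack may be repeated from $y_K$, and the state must stay in $\X$. So $[y_K]_i\le\sigma$ for $i=1,2$. A coordinate falls by at most $1+\sigma$ per epoch, which gives
\[
-K\sigma\le[y_K]_i\le\sigma,\qquad1-K\sigma\le[y_{K-1}]_i\le1+2\sigma.
\]
Since $K\sigma=r^2$, the state $z=y_{K-1}$ satisfies $|z-\one|\le r^2$, and $|y_K|\le r^2$.

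Now consider another run, in which the adversary attacks at time zero with the input $z\in\U$. The plant moves from $0$ to $z$. Since $\mu$ is static, it then moves from $z$ to $y_K$. For $t\in[0,1]$, these two motions stay within Euclidean distance $\sqrt2\,r^2$ of $t\one$ and $(1-t)\one$, respectively. Each is therefore in $O$ whenever the corresponding diagonal point is closer than $r-\sqrt2\,r^2$ to $p$. This lasts for a time $\sqrt2\,r-2r^2$. Both motions belong to one attack cycle, so $B\ge2\sqrt2\,r-4r^2$.

\emph{\underline{Scenario II: The policy is causal.}} The controller tracks a piecewise linear reference path in the box $\U$. The reference rests at $0$ until an attack with input $w$ occurs. It then moves to $\bar y_0=w$ and continues through points $\bar y_1,\bar y_2,\dots$, one per epoch. We will choose these points so that $\bar y_k=0$ for $k\ge K$ and all increments $\bar y_{k+1}-\bar y_k$ lie in $[-1,K/4]^2$. In each normal epoch, the input is the next reference point minus the current state.

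Take $\rho=\sigma/7$. After a normal epoch, the state is within $3\rho$ of the reference. After an attack, it is within $6\rho$. So the inputs of the controller lie in $\U$. The true trajectory is within $7\rho=\sigma$ of the reference at both ends of each epoch, and hence throughout it. It follows that the plant stays in $\X$. It also follows that the cost is at most the time that the reference spends in the disc $O'$ of radius $r'$ about $p$.

Note that $O'\subset[1-4r,1]^2$, so resting at $0$ is free. A straight motion at Euclidean speed $v$ spends at most $2r'/v$ in $O'$. We choose the reference according to the size of $w$.

Suppose that $|w|\le K/4$. If the segment from $0$ to $w$ meets $O'$, then $\|w\|\ge\sqrt2(1-4r)$. So the attack costs at most $\sqrt2\,r'/(1-4r)$. Let the first increment be $(K/4,0)$, which costs at most $8rr'$. The first coordinate now lies in $[2,K/2]$. Bring the second coordinate to zero in $K/4$ equal steps, and then the first coordinate in $K/2$ equal steps. These steps have size at most $1$ and avoid $O'$. The recovery takes $1+3K/4\le K$ epochs.

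Suppose that $|w|>K/4$. Then the attack costs at most $8rr'$. Return along the segment from $w$ to $0$ in $\lceil|w|\rceil\le K$ equal steps, each of size at most $1$. If this segment meets $O'$, then $w$ is a positive multiple of a point of $[1-4r,1]^2$, so $\|w\|\ge\sqrt2(1-4r)|w|$. Also $|w|/\lceil|w|\rceil\ge1-4r$. The speed is thus at least $\sqrt2(1-4r)^2$, and the recovery costs at most $\sqrt2\,r'/(1-4r)^2$.

In both cases, the cost of the cycle is within the stated bound. This completes the proof of Proposition~\ref{prop:sharp}.\hfill$\square$

\emph{\underline{Scenario III: Rate bounds on $h$ are used.}} Suppose that the conditions of \cite[Theorem 1]{niu} hold with $0\in\mathcal{C}_1$. They keep every attack from the origin inside $\mathcal{D}$. The attack with input $p$ reaches $p$, so $d\ge r^2$ and $p\in\mathcal{D}\setminus\mathcal{C}_1$. The recovery inequality at $p$ requires $\dot h\ge(c+d)/\tau>0$. This is impossible, because the gradient of $h$ vanishes at $p$. Those conditions therefore certify no finite budget. By Theorem~\ref{thm:two} and Scenario II, a lookup table meets the budget $(2\sqrt2+O(1/K))/K$. By Scenario I, this is asymptotically optimal among static policies.

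\section{Conclusion}\label{sec:conclusion}

We gave exact conditions for keeping the damage of each attack cycle within a budget under sample-and-hold control on a compact region. For robust safety of input-sensitive plants, a memoryless lookup table matches every causal policy when attack and recovery have separate budgets. For a total budget it loses at most a factor of two, and the planar case study shows that this factor is optimal.

The construction has limitations. The table is discontinuous, its size grows at least exponentially with the state dimension, and its guaranteed perturbation margin is smaller than that of the policy it replaces. We have not determined whether Assumption~\ref{as:sens} can be removed from Theorem~\ref{thm:two}, or whether a smaller factor holds for linear plants with convex costs.

\end{document}
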